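# The Energy Cone of a Positive Network and Security Allocation against Non-Negative Stealthy Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinite-horizon disruption that non-negative stealthy attacks can cause in a stable, strongly connected positive network of first-order nodes. Energy means the $p$-th power of the $\mathcal L_p$ norm, $1\le p<\infty$. We prove four results. (i) The node energies produced by non-negative inputs form, up to closure, the simplicial cone spanned by the energies of the $N$ impulse responses. The matrix of generators is the inverse Laplacian of a second digraph. (ii) The worst-case disruption over all attack sets therefore equals a linear program, provided that the attack energy is unconstrained, there are at least as many attack nodes as monitors, and attacks enter at nodes or on individual links. For attacks on broadcast signals, the same program is correct up to an explicit network-dependent factor. (iii) For $p=2$, constant-factor approximation is NP-hard for broadcast attacks, and for node attacks on a prescribed set. (iv) In the exact setting of (ii) with $p=2$, a polynomial-time greedy rule comes within any fixed factor above one of the best placement of $\beta$ monitors, using $O(\beta\log N)$ monitors. The logarithm is necessary unless P = NP.

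## I. Introduction

Water, traffic and other flow infrastructures are commonly modeled as positive networks, and the data exchanged by their subsystems can be falsified. An operator who watches only a few nodes needs to know how much damage can pass unnoticed, and where to watch. The output-to-output gain [1] formalizes the first question. It is the largest performance loss an attack can cause while the energy of each monitored signal stays below its alarm threshold.

Several works relate this metric to the graph. For one attack node and signals of either sign, finiteness is characterized by dominating sets [2]. Classical centralities serve as placement heuristics in [3]. Under a bound on the attack energy, [4] finds an optimal placement by a mixed-integer semidefinite program (SDP) with one matrix inequality per attack set. For non-negative attacks on positive systems, [5] gives an exact linear program (LP) for linear costs with one constraint, but only an upper bound for quadratic costs. Our starting point is the work of Nguyen, Anand and Teixeira [6], who ask for a scalable evaluation of the metric and a graph-theoretic optimal placement. Under a robustness condition, they reduce the SDP to a zero-frequency program in Katz matrices [7], from which they derive a placement heuristic.

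The case in which the monitors actually restrain the attacker is left open. The robustness condition implies that every attack within the energy budget is already stealthy (Remark 2). The obstacle is that the Kalman–Yakubovich–Popov (KYP) lemma for positive systems [8] needs a state weight of one sign, whereas monitors and performance enter with opposite signs.

This paper proves a KYP-type lemma for non-negative inputs and diagonal state weights of arbitrary signs. Its test signals are impulses, where those of [8] are constants. The contributions are as follows.

- We determine the closure of the set of energy profiles produced by non-negative inputs. It is the cone generated by one $N\times N$ matrix $H$, and $H^{-1}$ is a graph Laplacian (Theorem 1).
- For node or link attacks of unconstrained energy, with at least as many attack nodes as monitors, the worst case over all attack sets equals an LP in $H$. The LP also gives two-sided bounds for fewer attack nodes and for the broadcast attacks of [6] (Theorem 2).
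- For quadratic energies, constant-factor approximation is NP-hard for broadcast attacks and for node attacks on a prescribed set (Theorem 3). Maximizing over the attack set is thus what makes node attacks tractable.
- In the exact setting, optimal allocation is a mixed-integer LP with $O(N)$ variables and constraints. A greedy rule is near-optimal with a logarithmic budget overhead, and for quadratic energies this order is the best possible in polynomial time unless P = NP (Theorems 4 and 5).

The closest mathematical precedent is static. Entrywise powers $p\ge1$ of inverse M-matrices are inverse M-matrices [9], [10], and the same holds for Green functions [11]. Theorem 1(a) is a time-integrated analogue, and the convexity step in Appendix A adapts an idea of [10].

Section II sets up the problems. Sections III and IV treat assessment and allocation, Section V gives two closed-form examples, and Section VI concludes. Longer proofs are in the appendices.

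**Notation:** Inequalities between vectors or matrices, and powers of vectors, are entrywise, with $z^0=\mathbf 1$. The symbol $\odot$ is the entrywise product, $e_i$ is a coordinate vector, and $*$ is convolution on $[0,\infty)$. Signals vanish at negative times.

## II. Problem Formulation

### A. Positive networks under attacks

Consider a strongly connected digraph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$. Its adjacency matrix $A\ge0$ has zero diagonal, and $A_{ij}>0$ indicates an edge from $j$ to $i$. Given self-loop gains $\theta_i>0$, put $d_i=\theta_i+\sum_jA_{ij}$ and $L=\operatorname{diag}(d)-A$, so that $L\mathbf 1=\theta$. The attacked network is
$$\dot x=-Lx+u,\qquad x(0)=0,\qquad u\ge0, \tag{1}$$
with $u$ locally integrable. The matrix $G(t)=e^{-Lt}$ decays exponentially and is entrywise positive for $t>0$.

Fix $p\in[1,\infty)$; the case in [6] is $p=2$. The *energy profile* $J(u)$ has entries
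$$J_i(u)=\int_0^\infty x_i(t)^p\,dt .$$

### B. Adversary model

An adversary who holds a set $\mathcal A\subseteq\mathcal V$ acts through one of three mechanisms.

- *Node attacks* (n), with the input matrix of [4]: $u=\sum_{a\in\mathcal A}e_a\zeta_a$.
- *Link attacks* (l), which falsify each outgoing link separately: $u_i=\sum_{a\in\mathcal A}A_{ia}\zeta_{ia}$.
- *Broadcast attacks* (b), as in [6]: $u=\sum_{a\in\mathcal A}Ae_a\zeta_a$.

Each scalar signal $\zeta$ is non-negative and locally square integrable. It satisfies $\epsilon\|\zeta\|_{\mathcal L_2}^2\le1$, a constraint that is absent when $\epsilon=0$.

Let $\mathcal M\ne\emptyset$ be the monitor set, $\delta>0$ the vector of thresholds, and $w\ge0$, $w\neq0$, the vector of performance weights. An attack is *stealthy* if $J_m(u)\le\delta_m^p$ for all $m\in\mathcal M$. For a mechanism $\bullet\in\{\mathrm n,\mathrm l,\mathrm b\}$ and $1\le\alpha\le N$, define
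$$Q^\bullet(\mathcal M,\mathcal A)=\sup_{\text{stealthy attacks}}\ \sum_iw_i^pJ_i(u),\qquad Q_\alpha^\bullet(\mathcal M)=\max_{|\mathcal A|=\alpha}Q^\bullet(\mathcal M,\mathcal A).$$

**Problem 1 (Assessment).** Compute $Q_\alpha^\bullet(\mathcal M)$ without enumerating attack sets.

### C. Defender model

The defender places at most $\beta$ monitors, $1\le\beta\le N$, before the adversary chooses $\mathcal A$.

**Problem 2 (Robust allocation).** Minimize $Q_\alpha^\bullet(\mathcal M)$ over $|\mathcal M|\le\beta$.

For broadcast attacks and $p=2$, this is the optimization in Problem 3 of [6].

### D. Impulse energy centrality

**Definition 1.** The *impulse energy matrix* $H$ and the *damage vector* $b$ are given by
$$H_{ia}=\int_0^\infty G_{ia}(t)^p\,dt,\qquad b=H^\top w^p .$$

Both are entrywise positive. Column $a$ of $H$ is the energy profile of a unit impulse at $a$, and $b_a$ is the loss that this impulse causes. For $p=1$ we have $H=L^{-1}$. For $p=2$, the vector $H^\top c$ is the diagonal of the solution $P$ of
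$$L^\top P+PL=\operatorname{diag}(c). \tag{2}$$
Hence, for $p=2$ and rational data, $H$ is rational and computable in polynomial time.

## III. Impulse Energy-Based Security Assessment

### A. The cone of energy profiles

We begin with three ways of producing profiles. The second is the time-shift device familiar from [12].

**Lemma 1 (Elementary attacks).**

(a) The pulse $u=T\,1_{[0,1/T]}\,e_a$ satisfies $J(u)\to He_a$ as $T\to\infty$.

(b) If $u^1,\dots,u^k\ge0$ have finite profiles, then $J\big(\sum_ju^j(\cdot-jT)\big)\to\sum_jJ(u^j)$ as $T\to\infty$.

(c) For a constant vector $\bar u\ge0$, the slow input $u=T^{-1/p}1_{[0,T]}\bar u$ satisfies $J(u)\to(L^{-1}\bar u)^p$ as $T\to\infty$.

*Proof.* In (a), the response is $Ge_a$ convolved with an approximate identity, so it converges to $Ge_a$ in $\mathcal L_p$. In (b), approximate each response in $\mathcal L_p$ by a compactly supported function. The translates of these functions are disjoint for large $T$, and the triangle inequality bounds the error uniformly in $T$. Part (c) holds because the step response converges to $L^{-1}\bar u$, and the state decays exponentially after time $T$. ∎

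For $c\in\mathbb R^N$ and $z\ge0$, define
$$V_c(z)=\int_0^\infty c^\top\big(G(t)z\big)^p\,dt .$$
This function is homogeneous of degree $p$, and $V_c(e_a)=(H^\top c)_a$. It extends to a $C^1$ function on $\mathbb R^N$: it is linear if $p=1$, and we insert absolute values if $p>1$. Differentiating $V_c(G(s)z)=\int_s^\infty c^\top(G(t)z)^pdt$ at $s=0$ gives
$$\nabla V_c(z)^\top Lz=c^\top z^p\qquad(z\ge0). \tag{3}$$

**Lemma 2 (KYP-type lemma for non-negative inputs).** For $c\in\mathbb R^N$ with arbitrary signs, the following are equivalent.

- P1) $c^\top J(u)\ge0$ for every compactly supported $u\ge0$.
- P2) $H^\top c\ge0$.
- P3) $\nabla V_c(z)\ge0$ for every $z\ge0$.

When they hold,
$$\partial_aV_c(z)\ge p\,(H^\top c)_a\,z_a^{p-1}\qquad(z\ge0,\ a\in\mathcal V). \tag{4}$$

*Proof.* See Appendix A. ∎

For $p=2$, the implication P2 ⇒ P3 says that a solution of (2) with non-negative diagonal is entrywise non-negative.

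**Theorem 1 (Energy cone).** For the network (1) and every $p\in[1,\infty)$, the following hold.

(a) $H$ is invertible, the off-diagonal entries of $\hat L=H^{-1}$ are non-positive, and $\hat L\mathbf 1\ge p\,\theta$.

(b) If $u\ge0$ and one entry of $J(u)$ is finite, then $J(u)=H\mu$ for some $\mu\in\mathbb R^N_{\ge0}$.

(c) For every $\mu\ge0$, the vector $H\mu$ is a limit of profiles of inputs that consist of one pulse at each node in the support of $\mu$.

Thus the closure of the set of finite energy profiles is $H\mathbb R^N_{\ge0}=\{J:\hat LJ\ge0\}$.

*Proof.* (a) Suppose $H^\top c=0$. Lemma 2, applied to $c$ and to $-c$, gives $\nabla V_c=0$ on the orthant. Then (3) gives $c=0$, so $H$ is invertible.

Now let $c^\top$ be row $a$ of $\hat L$. Then $H^\top c=e_a$, so $\nabla V_c\ge0$. For $j\ne a$, homogeneity gives $\partial_jV_c(e_j)=pV_c(e_j)=0$. By (3),
$$\hat L_{aj}=\nabla V_c(e_j)^\top Le_j=-\sum_iA_{ij}\,\partial_iV_c(e_j)\le0 .$$
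At $z=\mathbf 1$, (3) and (4) give $c^\top\mathbf 1=\nabla V_c(\mathbf 1)^\top\theta\ge p\theta_a$.

(b) Put $u^T=u\,1_{[0,T]}$. Lemma 2, applied to each row of $\hat L$, gives $J(u^T)=H\mu^T$ with $\mu^T\ge0$. By monotone convergence, $J(u^T)\uparrow J(u)$. Since $H>0$ and one entry of $J(u)$ is finite, $\mu^T$ is bounded. Hence $J(u)$ is finite and $\hat LJ(u)=\lim_T\mu^T\ge0$.

(c) Give the pulse at $a$ the mass $\mu_a^{1/p}$ and apply Lemma 1(a) and (b). ∎

**Remark 1 (The energy graph).** Write $\hat L=\hat D-\hat A$, where $\hat D$ is the diagonal part. By (a), $\hat L$ is the Laplacian of a digraph on $\mathcal V$ with positive self-loop gains. This digraph is strongly connected because $H>0$, and
$$H=\sum_{k\ge0}(\hat D^{-1}\hat A)^k\hat D^{-1}$$
is its Katz series. Up to closure, the energies of the original network are exactly the steady states of this second network under constant non-negative inputs.

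For $p=2$, $H$ is the submatrix of $(L\otimes I+I\otimes L)^{-1}=\int_0^\infty G\otimes G\,dt$ indexed by the pairs $(i,i)$. The energy graph is then the Kron reduction [13] of the Cartesian square of the network onto its diagonal. In this case the sign pattern in (a) is also a classical property of Schur complements.

### B. Exact computation of the worst-case disruption

Define $\Lambda(\mathcal M)$ by the dual pair of LPs
$$\begin{aligned}\Lambda(\mathcal M)&=\max\Big\{b^\top\mu:\ \mu\ge0,\ (H\mu)_m\le\delta_m^p\ \ \forall m\in\mathcal M\Big\}\\&=\min\Big\{\sum_{m\in\mathcal M}\gamma_m\delta_m^p:\ \gamma\ge0,\ \sum_{m\in\mathcal M}\gamma_mH_{ma}\ge b_a\ \ \forall a\in\mathcal V\Big\}.\end{aligned} \tag{5}$$
The primal feasible set is a bounded polytope, since $H>0$. Also put
$$\eta=\max_a\frac{w_a^pH_{aa}}{b_a},$$
the largest share of an impulse's damage that falls on the node it hits.

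**Lemma 3 (Smoothing).** Let $f\in\mathcal L_2$ be non-negative, with $f(s+t)\ge e^{-dt}f(s)$ for some $d>0$ and all $s,t\ge0$. For $\kappa>0$,
$$\frac{\|f\|_{\mathcal L_2}^2}{\kappa(\kappa+d)}\le\|e^{-\kappa\cdot}*f\|_{\mathcal L_2}^2\le\frac{\|f\|_{\mathcal L_2}^2}{\kappa^2}.$$
Consequently, for $p=2$, every finite profile and every column of $H$ satisfies
$$J_i\ge\frac{A_{ia}^2}{d_i(d_i+d_a)}\,J_a\qquad(i\ne a). \tag{6}$$

*Proof.* The middle term equals $\kappa^{-1}\int_0^\infty e^{-\kappa t}\int_0^\infty f(s)f(s+t)\,ds\,dt$. The inner integral lies between $e^{-dt}\|f\|_{\mathcal L_2}^2$ and $\|f\|_{\mathcal L_2}^2$. For (6), use $x_i\ge A_{ia}e^{-d_i\cdot}*x_a$ and $\dot x_a\ge-d_ax_a$. ∎

**Theorem 2 (Security assessment).** Let $p\in[1,\infty)$ and $\varphi=\min\{1,\alpha/|\mathcal M|\}$.

(a) For every mechanism, attack set and $\epsilon\ge0$, we have $Q^\bullet(\mathcal M,\mathcal A)\le\Lambda(\mathcal M)<\infty$.

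(b) If $\epsilon=0$, then $Q^{\mathrm n}_\alpha(\mathcal M)$ and $Q^{\mathrm l}_\alpha(\mathcal M)$ are at least $\varphi\Lambda(\mathcal M)$. In particular,
$$Q^{\mathrm n}_\alpha(\mathcal M)=Q^{\mathrm l}_\alpha(\mathcal M)=\Lambda(\mathcal M)\qquad\text{whenever }\alpha\ge|\mathcal M| .$$

(c) If $\epsilon=0$, then $Q^{\mathrm b}_\alpha(\mathcal M)\ge(1-\eta)\varphi\Lambda(\mathcal M)$.

(d) Let $p=2$ and $\epsilon>0$, and let $\mu$ be an optimal vertex of the primal LP. Then
$$Q^{\mathrm n}_\alpha(\mathcal M)\ge\frac{\varphi\Lambda(\mathcal M)}{1+\tfrac\epsilon2\|d\|_\infty\|\mu\|_\infty}.$$
The bound in (c) remains valid if $\epsilon\mu_a\le2d_a$ for all $a$.

*Proof.* (a) By Theorem 1(b), a stealthy attack has profile $H\mu$ with $\mu$ feasible in (5). Its loss is $b^\top\mu$.

For the lower bounds, take an optimal vertex $\mu$. It has at most $|\mathcal M|$ non-zero entries. Keeping the largest terms $b_a\mu_a$, we obtain a set $S$ with $|S|\le\alpha$ and $\sum_{a\in S}b_a\mu_a\ge\varphi\Lambda(\mathcal M)$. For each $a\in S$ we give an attack whose profile, or limiting profile, is at most $\mu_aHe_a$. We then separate these attacks in time by Lemma 1(b). The limit of the combined profiles respects all thresholds. Multiplying the inputs by factors in $(0,1]$ that tend to one therefore makes them stealthy, and preserves any energy bound.

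(b) Use pulses of mass $\mu_a^{1/p}$ at $a$. A link attacker produces the same input by falsifying one link into $a$, which requires one attack node for each $a\in S$.

(c) Use $\zeta_a(t)=\mu_a^{1/p}e^{-d_at}$. Substitution in (1) shows that the response to $u=Ae_a\zeta_a$ is
$$x(t)=\mu_a^{1/p}\big(G(t)e_a-e^{-d_at}e_a\big).$$
This equals the scaled impulse response at every node other than $a$, and lies between zero and that response at $a$. Its loss is therefore at least $\mu_a(b_a-w_a^pH_{aa})\ge(1-\eta)b_a\mu_a$.

(d) The signal in (c) has energy $\mu_a/(2d_a)$, which proves the last claim. For node attacks, use $\zeta_a=\sqrt{\mu_a}\,\kappa e^{-\kappa t}$ with $\kappa=2/(\epsilon\|\mu\|_\infty)$. Its energy is $\mu_a\kappa/2\le1/\epsilon$. By Lemma 3 with $f=G_{ia}$, its profile lies between $\frac{\kappa}{\kappa+\|d\|_\infty}\mu_aHe_a$ and $\mu_aHe_a$. ∎

For $p=2$, evaluating (5) takes $|\mathcal M|+1$ Lyapunov equations and one LP in $|\mathcal M|$ variables. The gain between two nodes has a closed form.

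**Corollary 1 (Node-to-node gain).** For all nodes $i,m$ and every $u\ge0$,
$$\|x_i\|_{\mathcal L_p}\le\frac{\|G_{ii}\|_{\mathcal L_p}}{\|G_{mi}\|_{\mathcal L_p}}\,\|x_m\|_{\mathcal L_p},$$
and the constant is the best possible.

*Proof.* Fix $a$. The vector $f=He_a-(H_{ia}/H_{ii})He_i$ vanishes at $i$ and satisfies $(\hat Lf)_j\ge0$ for $j\ne i$. By Theorem 1(a), a negative minimum of $f$ at $j$ would give $(\hat Lf)_j<0$. So $f\ge0$, that is, $H_{ia}\le(H_{ii}/H_{mi})H_{ma}$. Theorem 1(b) extends this from the columns of $H$ to all profiles. Pulses at $i$ show sharpness. ∎

**Remark 2 (Comparison with [6]).** Let $p=2$ and $w>0$. The robustness condition of [6] bounds the unmonitored worst-case loss by $\min_iw_i^2\min_{m\in\mathcal M}\delta_m^2$. Every attack within the energy budget then has $w_m^2J_m\le w_m^2\delta_m^2$, so it is stealthy. The condition cannot hold when $\epsilon=0$.

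For $\epsilon=0$, the zero-frequency program is infeasible when independent attack channels outnumber the monitors [6, Theorem 2]. This reflects inputs of both signs, which that program admits. By Theorem 2(a), a single monitor bounds the disruption of all non-negative attacks.

**Remark 3 (Size of the broadcast factor).** Let $w=\mathbf 1$. Suppose first that $p=2$, that the graph is undirected and $\Delta$-regular with unit weights, and that $\theta_i\le\Delta$. Then (6) gives $\sum_{i\ne a}H_{ia}\ge H_{aa}/(8\Delta)$. Hence $(1-\eta)^{-1}\le1+8\Delta$, independently of $N$.

Next take any network and any $p$, replace $\theta$ by $s\theta$, and let $s\downarrow0$. Perturbation of the simple zero eigenvalue gives $G(t)=e^{-\lambda_st}\Pi_s+O(e^{-\kappa t})$ uniformly for small $s$, with $\kappa>0$. Here $\lambda_s\to0$ and $\Pi_s\to\mathbf 1\pi^\top$ for a vector $\pi>0$. Thus $p\lambda_sH_{ia}\to\pi_a^p$, and $\eta\to1/N$.

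### C. Limits of efficient assessment

Theorem 2(b) maximizes over the attack set and excludes broadcast attacks. Neither restriction can be removed efficiently unless P = NP.

**Theorem 3 (Inapproximability).** Let $p=2$ and $\epsilon=0$, with rational data and $w>0$. Each of the following is NP-hard to approximate within any constant factor: $Q^{\mathrm n}(\mathcal M,\mathcal A)$, $Q^{\mathrm b}(\mathcal M,\mathcal A)$, and $Q^{\mathrm b}_\alpha(\mathcal M)$ with $\alpha=|\mathcal M|$.

*Proof.* See Appendix B. ∎

## IV. Impulse Energy-Based Security Allocation

### A. Optimal monitor nodes

Define the *exposure* of node $a$ to monitor $m$ as
$$r_{ma}=\frac{H_{ma}}{\delta_m^p\,b_a}.$$
This is the fraction of the alarm level at $m$ that an impulse at $a$ uses per unit of damage. Normalizing the numbers $\gamma_m\delta_m^p$ in (5) to a probability vector $\pi$ on $\mathcal M$ gives
$$\frac1{\Lambda(\mathcal M)}=\max_\pi\ \min_{a\in\mathcal V}\ \sum_{m\in\mathcal M}\pi_mr_{ma}. \tag{7}$$

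**Corollary 2 (Exact allocation).** Let $\epsilon=0$ and $\alpha\ge\beta$. For node or link attacks, Problem 2 is solved by the support of an optimal $z$ in
$$\max\Big\{v:\ \sum_m\pi_mr_{ma}\ge v\ \ \forall a,\quad \mathbf 1^\top\pi=1,\quad0\le\pi\le z,\quad\mathbf 1^\top z\le\beta,\quad z\in\{0,1\}^N\Big\}.$$
The optimal disruption is the reciprocal of this maximum. For $\beta=1$, the optimal monitors are the maximizers of the centrality $\min_ar_{ma}$.

*Proof.* Combine Theorem 2(b) with (7). ∎

### B. Greedy search with a guarantee

The following rule applies multiplicative weights [14] to (7). The exposures are first truncated, as is customary for covering integer programs.

**Algorithm 1.** The input is $(r_{ma})$, the budget $\beta$ and an accuracy $\nu\in(0,1)$. Put $K=\lceil2\beta\nu^{-3}\ln N\rceil$, and let $r_{\min},r_{\max}$ be the extreme exposures. For each $v=r_{\min}(1+\nu)^j\le r_{\max}$, $j=0,1,\dots$, do the following.

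1. Set $\rho_{ma}=\min\{1,\ \nu r_{ma}/(\beta v)\}$ and $y=\mathbf 1$.
2. For $t=1,\dots,K$, choose $m_t$ maximizing $\sum_ay_a\rho_{ma}$ over $m\in\mathcal V$. Then replace each $y_a$ by $y_a(1-\nu\rho_{m_ta})$.
3. Give the set $\{m_1,\dots,m_K\}$ the score $\min_aK^{-1}\sum_tr_{m_ta}$.

Return a set $\hat{\mathcal M}$ of highest score.

**Theorem 4 (Near-optimal allocation).** Put $C_\nu=\big(\frac{1+\nu}{1-\nu}\big)^2$. Then $|\hat{\mathcal M}|\le K$ and
$$\Lambda(\hat{\mathcal M})\le C_\nu\min_{|\mathcal M|\le\beta}\Lambda(\mathcal M).$$
For $\epsilon=0$ and node or link attacks, it follows that
$$Q_\alpha^\bullet(\hat{\mathcal M})\le C_\nu\max\{1,\beta/\alpha\}\min_{|\mathcal M|\le\beta}Q_\alpha^\bullet(\mathcal M).$$
For $\epsilon=0$ and broadcast attacks with $\eta<1$, this holds with an extra factor $(1-\eta)^{-1}$. For $p=2$, rational data and fixed rational $\nu$, the algorithm runs in polynomial time.

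*Proof.* Let $\mathcal M^\star$ minimize $\Lambda$. Adding monitors does not increase $\Lambda$, so we may assume $|\mathcal M^\star|=\beta$. Let $\pi^\star$ attain the value $v^\star=1/\Lambda(\mathcal M^\star)$ in (7). Since $r_{\min}\le v^\star\le r_{\max}$, some run has $v^\star/(1+\nu)\le v\le v^\star$. Consider that run, and put
$$\pi_m=\frac{\pi_m^\star+\nu/\beta}{1+\nu}\quad(m\in\mathcal M^\star),\qquad\kappa=\frac{\nu}{\beta(1+\nu)}.$$

The probability vector $\pi$ satisfies $\sum_m\pi_m\rho_{ma}\ge\kappa$ for every $a$. Indeed, if $\rho_{ma}=1$ for some $m\in\mathcal M^\star$, that term suffices. Otherwise no term is truncated, and the sum is at least $\kappa v^\star/v$.

Each greedy choice therefore has $\sum_ay_a\rho_{m_ta}\ge\kappa\sum_ay_a$. After $K$ steps, $\sum_ay_a\le Ne^{-\nu\kappa K}$. On the other hand, $\ln(1-\nu\rho)\ge-\nu\rho/(1-\nu)$ for $\rho\in[0,1]$. Hence, for every $a$,
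$$\frac{\nu}{1-\nu}\sum_t\rho_{m_ta}\ge\nu\kappa K-\ln N\ge(1-\nu)\nu\kappa K .$$
Since $r_{ma}\ge\beta v\rho_{ma}/\nu$, the score is at least $(1-\nu)^2v/(1+\nu)\ge v^\star/C_\nu$. By (7), $1/\Lambda(\hat{\mathcal M})$ is at least the highest score. This proves the first bound, and Theorem 2 gives the others.

Each run takes $O(KN^2)$ arithmetic operations. For $p=2$, the number of runs and the bit lengths of all numbers are polynomial in the input size. ∎

The budget overhead cannot be reduced in order, even if a very large error is accepted.

**Theorem 5 (The logarithm is necessary).** Let $p=2$ and $\epsilon=0$, and consider node or link attacks with any choice of $\alpha\ge1$. There is a constant $c_1>0$ such that, unless P = NP, no polynomial-time algorithm always returns at most $c_1\beta\ln N$ monitors whose disruption is within a factor $2^N$ of the optimum for budget $\beta$, even for large $N$ only.

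*Proof.* See Appendix C. ∎

## V. Closed-Form Examples

Both examples have $p=2$, $\epsilon=0$, $w=\mathbf 1$ and $\alpha=\beta=1$. Their graphs are directed cycles, on which the three mechanisms coincide after relabeling the attack node. Theorem 2(b) therefore gives the exact value in the model of [6].

### A. Two nodes

Let $A_{12}=\theta_1=1$ and $A_{21}=\theta_2=q>0$. Then
$$H=\frac1{12q(1+q)}\begin{bmatrix}3q+4q^2&1\\q^2&4+3q\end{bmatrix},\qquad L^{-1}A=\frac13\begin{bmatrix}1&2\\2&1\end{bmatrix}.$$
The exact disruptions are
$$\Lambda(\{1\})=(5+3q)\,\delta_1^2,\qquad\Lambda(\{2\})=(5+3/q)\,\delta_2^2 .$$
The Katz matrix $L^{-1}A$ does not depend on $q$, and the zero-frequency program gives $5\delta_m^2$ for either monitor. For $\delta=(1,1/3)$, both that program and Algorithm 1 of [6] select node 2. The resulting disruption exceeds the optimum by a factor that tends to infinity as $q\downarrow0$.

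### B. A ring of identical nodes

Take a directed ring with unit edge weights, $\delta=\mathbf 1$, and the same $d_i=d>1$ at all nodes. Let $\ell\in\{0,\dots,N-1\}$ be the distance from $a$ to $i$. Then $G_{ia}(t)$ is the sum of $e^{-dt}t^k/k!$ over $k\equiv\ell\pmod N$. The $k$-th term has energy $h_k=\binom{2k}{k}(2d)^{-2k-1}$, and $h_{k+1}<d^{-2}h_k$. Thus $H_{ia}=h_\ell(1+O(d^{-N}))$. As $N\to\infty$ with $d$ fixed,
$$\Lambda(\{m\})\sim\frac{\sum_{k\ge0}h_k}{h_{N-1}}\sim d^{2(N-1)}\sqrt{\frac{\pi N}{1-d^{-2}}}.$$
The zero-frequency value is $d^{2(N-1)}\sum_{\ell<N}d^{-2\ell}$. It underestimates the disruption by a factor asymptotic to $\sqrt{\pi N(1-d^{-2})}$, although all nodes have the same time constant.

## VI. Conclusion

The energies that non-negative inputs create in a positive network obey a static network law, $\hat LJ\ge0$, and up to closure they obey no other constraint. This turns the worst case over all attack sets into an LP for node and link attacks of unconstrained energy with $\alpha\ge|\mathcal M|$. It also yields exact and near-optimal monitor placements in that setting. For broadcast attacks we obtained two-sided bounds, together with a hardness result that rules out a universal constant factor unless P = NP. For fewer attack nodes and for finite attack energy we obtained bounds only. Attacks of both signs are outside the scope of the method.

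## Appendix A: Proof of Lemma 2

**P1 ⇒ P2.** Apply Lemma 1(a).

**P3 ⇒ P1.** By (3), $\frac d{dt}V_c(x)=-c^\top x^p+\nabla V_c(x)^\top u$ almost everywhere. Since $x(0)=0$ and $x(t)\to0$, integration gives
$$c^\top J(u)=\int_0^\infty\nabla V_c(x)^\top u\,dt\ge0 .$$

**P2 ⇒ P3 and (4).** For $p=1$ we have $\nabla V_c=H^\top c$, so assume $p>1$. By continuity, it suffices to treat $z>0$. Let $x(t)=G(t)z>0$, and define the adjoint state
$$\lambda(t)=\frac1p\nabla V_c(x(t))=\int_t^\infty G(t'-t)^\top\big(c\odot x(t')^{p-1}\big)\,dt' .$$
It satisfies $\dot\lambda=L^\top\lambda-c\odot x^{p-1}$ and $\lambda(t)\to0$. We show that $\lambda\ge0$.

*Step 1: a subsolution.* Fix a node $a$ and a time $s\ge0$. For $t\ge s$, put
$$g(t)=x_a(s)\,G(t-s)e_a,\qquad h_i=g_i/x_i,\qquad\psi_i=x_ih_i^p .$$
Since $0\le g\le x$, we have $h_i\in[0,1]$. Also $\psi(s)=x_a(s)e_a$. Both $g$ and $x$ solve the unforced equation, so
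$$x_i\dot h_i=\sum_jA_{ij}x_j(h_j-h_i).$$
It follows that $\dot\psi=-L\psi-\varrho$, where
$$\varrho_i=\sum_jA_{ij}x_j\big[h_j^p-h_i^p-ph_i^{p-1}(h_j-h_i)\big].$$
Convexity of $h\mapsto h^p$ gives $\varrho\ge0$. Both $\psi$ and $\varrho$ decay exponentially, because $x$ does.

*Step 2: two identities.* Since $x^{p-1}\odot\psi=g^p$, we have $\frac d{dt}(\lambda^\top\psi)=-c^\top g^p-\lambda^\top\varrho$. Integrating over $[s,\infty)$ gives
$$x_a(s)\lambda_a(s)=x_a(s)^p(H^\top c)_a+\int_s^\infty\lambda^\top\varrho\,dt. \tag{8}$$
Let $v=L^{-\top}\mathbf 1>0$. Then $\frac d{dt}(v^\top\psi)=-\mathbf 1^\top\psi-v^\top\varrho$. Since $\psi\ge0$ and $\psi(s)\ne0$, integration gives
$$\int_s^\infty v^\top\varrho\,dt=x_a(s)v_a-\int_s^\infty\mathbf 1^\top\psi\,dt<x_a(s)v_a. \tag{9}$$

*Step 3: a minimum principle.* Suppose that $\lambda$ has a negative entry at some time. Since $\lambda$ is continuous and tends to zero, the minimum of $\lambda_i(t)/v_i$ over all $i$ and all $t\ge0$ is attained, say at $(a,s)$. Call it $-\kappa<0$. Then $\lambda\ge-\kappa v$ at all times. For this pair $(a,s)$, P2, (8) and (9) give
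$$-\kappa x_a(s)v_a=x_a(s)\lambda_a(s)\ge-\kappa\int_s^\infty v^\top\varrho\,dt>-\kappa x_a(s)v_a,$$
a contradiction.

Hence $\lambda\ge0$, and $t=0$ gives P3. Finally, (8) with $s=0$ gives $\lambda_a(0)\ge z_a^{p-1}(H^\top c)_a$, which is (4). ∎

## Appendix B: Proof of Theorem 3

We use the following result [15]. For some constant $c_0\in(0,1)$, it is NP-hard to distinguish 3-colorable graphs (yes-instances) from graphs in which every 3-coloring leaves at least a fraction $c_0$ of the edges monochromatic (no-instances). Let $(U,F)$ be such a graph, with degrees $n_i\ge1$.

*Step 1: a static gap.* For $\xi\in\mathbb R_{\ge0}^{U\times\{1,2,3\}}$, put
$$s_i=(\mathsf S\xi)_i=\sum_\ell\xi_{i\ell},\qquad\bar s=\frac{\sum_in_is_i}{2|F|},\qquad R=\sum_in_is_i^2 .$$
Define a matrix $\mathsf T$, with entries in $[0,1]$, by listing the entries of $\mathsf T\xi$. For each edge $ij$ there are the six numbers $\xi_{i\ell}+\xi_{j\ell'}$ with $\ell\ne\ell'$. In addition there are $2|F|$ copies of $\bar s$.

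For fixed $s$, the convex function $\|\mathsf T\xi\|^2$ is maximized when each $s_i$ is placed on a single color. For such a $\xi$, call an edge bad if it is monochromatic and good otherwise. Then
$$\|\mathsf T\xi\|^2=2R+2\sum_{\text{good}}s_is_j+2|F|\bar s^2 .$$
The deficit $Y=4R-\|\mathsf T\xi\|^2$ therefore equals
$$Y=\sum_{\text{good}}(s_i-s_j)^2+\sum_{\text{bad}}(s_i^2+s_j^2)+\sum_in_i(s_i-\bar s)^2 .$$

In a yes-instance, the indicator of a proper coloring has $s=\mathbf 1$ and $Y=0$. In a no-instance, sum the inequality $\bar s^2\le2s_i^2+2(s_i-\bar s)^2$ over both ends of all bad edges. This gives $c_0|F|\bar s^2\le Y$, so
$$R=2|F|\bar s^2+\sum_in_i(s_i-\bar s)^2\le3Y/c_0 .$$
With $\omega=4-c_0/3$ and $\mathsf S'=\operatorname{diag}(n)^{1/2}\mathsf S$, a no-instance thus satisfies
$$\|\mathsf T\xi\|^2\le\omega\|\mathsf S'\xi\|^2\qquad\text{for all }\xi\ge0. \tag{10}$$

*Step 2: amplification.* We take tensor powers, following the idea of [16]. Fix $k$, and put $\mathbf T=\mathsf T^{\otimes k}$, $\mathbf S=\mathsf S^{\otimes k}$ and $Z=(2|F|)^k$.

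In a no-instance, replace the factors $\mathsf T$ by $\mathsf S'$ one at a time. The other factors are non-negative matrices, so (10) applies to each fiber. Hence
$$\|\mathbf T\xi\|^2\le\omega^k\sum_m(n^{\otimes k})_m(\mathbf S\xi)_m^2\qquad(\xi\ge0), \tag{11}$$
where the coefficients $(n^{\otimes k})_m$ sum to $Z$.

In a yes-instance, the $k$-th tensor power $\chi$ of the coloring indicator has $|U|^k$ non-zero entries. It satisfies $\mathbf S\chi=\mathbf 1$ and $\|\mathbf T\chi\|^2=4^kZ$.

*Step 3: the network.* Create a *label* node for each column of $\mathbf T$, a *target* node for each row of $\mathbf T$, a *monitor* node for each row of $\mathbf S$, and one *hub*. Let $N$ be the number of nodes and $\tau=1/(2N)$.

The weights from labels to targets are $\tau\mathbf T$, and those from labels to monitors are $\tau\mathbf S$. Edges of weight $\tau$ lead from every target and monitor to the hub, and from the hub to every label. The graph is strongly connected and $A\mathbf 1\le\frac12\mathbf 1$. Choose $\theta$ so that $d=\mathbf 1$. Put $\delta=\mathbf 1$, with $w_i=1$ on targets and $w_i=\tau^3$ elsewhere. Let $\mathcal M$ be the set of monitors and $\mathcal A$ the set of labels. For fixed $k$, the construction takes polynomial time.

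*No-instances.* Consider a stealthy broadcast attack on any set of nodes, or a stealthy node attack on $\mathcal A$. The target and monitor states are $\tau\mathbf T\xi(t)$ and $\tau\mathbf S\xi(t)$ for a common signal $\xi\ge0$. This signal is $e^{-t}$ convolved with the values sent out by the labels. By (11), the targets have total energy at most $\omega^kZ$.

By (6), each label has energy at most $2/\tau^2$, and the hub has energy at most $4/\tau^4$. The nodes other than targets thus contribute at most $4N\tau^2\le1$ to the loss. All three quantities in the theorem are at most $2\omega^kZ$.

*Yes-instances.* The constant broadcast signal $\chi$ uses $|\mathcal M|$ label nodes. Its steady state satisfies $\bar x=A(\chi+\bar x)$, so $\|\bar x\|_\infty\le1$. Hence $\bar x\le\tau$ on labels and $\bar x\le\tau+\tau/2<2\tau$ on monitors. On targets, $\bar x\ge\tau\mathbf T\chi$. The node input $\chi$ has steady state $\chi+\bar x$, which is the same on targets and monitors. Scaling by $1/(2\tau)$ and applying Lemma 1(c) shows that all three quantities are at least $4^{k-1}Z$.

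The ratio between the two cases is at least $(4/\omega)^k/8$. This exceeds any given constant for a suitable fixed $k$. ∎

## Appendix C: Proof of Theorem 5

We use the hardness of set cover [17], [16]. There is a constant $c_1>0$ such that, unless P = NP, no polynomial-time algorithm finds a cover within a factor $c_1\ln N$ of the optimum on all large instances. Here $N$ counts the elements and sets together, and every element lies in some set.

Create one node per element and one per set. Put $\tau=1/(4N)$ and $\sigma=2^{-N}/(12N^3)$. Let $A=A_0+A_1$, where $A_0$ has an edge of weight $\tau$ from each element to each set containing it, and $A_1$ has weight $\sigma$ in every other off-diagonal position. Choose $\theta$ so that $d=\mathbf 1$. Put $\delta=\mathbf 1$, with $w_i=1$ on elements and $w_i=\sigma$ on sets.

Suppose that $\mathcal M$ is a cover. By (6), a stealthy attack gives each element energy at most $2/\tau^2$ and each set energy at most $2/\sigma^2$. The disruption is at most $2N/\tau^2=32N^3$.

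Suppose instead that, for some element $j$, the set $\mathcal M$ contains neither $j$ nor a set containing $j$. Then $y=(I+A_0)e_j$ vanishes on $\mathcal M$. Since $A_0^2=0$, the steady state $\bar x=(I-A)^{-1}e_j$ satisfies
$$\bar x-y=(I-A)^{-1}A_1y .$$
Thus $\bar x_m\le2N\sigma$ for $m\in\mathcal M$, while $\bar x_j\ge1$. A slow input at $j$ needs one attack node under either mechanism. By Lemma 1(c), the disruption is at least
$$(2N\sigma)^{-2}=36N^44^N>2^N\cdot32N^3 .$$

Now run the supposed algorithm for every $\beta$. When $\beta$ is the optimal cover size, its output must contain, for each element, either that element or a set containing it. Replacing each chosen element by a set containing it gives a cover of size at most $c_1\beta\ln N$. Returning the smallest cover found over all $\beta$ then implies P = NP. ∎
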